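# A short proof of global convergence of gradient descent for phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fougereux, Josz and Li showed that, under a condition on the fourth moment tensor of the measurement vectors, gradient descent solves phase retrieval from almost every initial point. We derive this theorem from two elementary inequalities, with an explicit constant and without stable manifolds or semialgebraic geometry.

## 1 Introduction

In phase retrieval, an unknown signal $z\in\mathbb C^n$ is observed through the numbers

$$y_j=|a_j^*z|^2,\qquad j=1,\dots,m,$$

where $a_1,\dots,a_m\in\mathbb C^n$ are given. A natural way to reconstruct $z$ is to run gradient descent on the least squares loss. This loss is nonconvex, its critical points are not isolated, and its gradient is not globally Lipschitz.

Fougereux, Josz and Li [2024] gave a deterministic condition under which the method succeeds: the fourth moment tensor of the $a_j$ should be close to the Gaussian one. Their proof has two stages. They first cover the space by three regions to show that every nonoptimal critical point is a strict saddle. They then invoke a theorem of Josz [2023], which rests on a uniform Kurdyka–Łojasiewicz inequality and on the center-stable manifold theorem. McRae [2026] has since given a direct treatment of the first stage, but not of the second.

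This paper proves the whole result by hand. We exhibit one compact convex set $K$ with two properties. Outside $K$, the gradient norm dominates the square root of the loss. Inside $K$, two gradient trajectories whose initial points differ by a multiple of $z$ separate exponentially. Hence the points trapped in $K$ meet each line parallel to $z$ at most once, and Fubini's theorem takes the place of the center-stable manifold theorem. The other tools are linear algebra, calculus and the basic theory of ordinary differential equations.

## 2 Problem formulation and related work

This section fixes the setting and locates our argument among earlier ones.

**Notation:** We identify $v\in\mathbb C^n$ with $(\operatorname{Re}v,\operatorname{Im}v)\in\mathbb R^{2n}$, so that the Euclidean inner product is $u\cdot v=\operatorname{Re}(u^*v)$. Lines, Lebesgue measure, the gradient $\nabla f$ and the Hessian $H_f$ all refer to this real structure. The operator, Frobenius and nuclear norms of a matrix are $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_*$. A critical point is a *strict saddle* if the Hessian there has a negative eigenvalue.

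### 2.1 Problem formulation

The loss is

$$f(x):=\sum_{j=1}^m\big(|a_j^*x|^2-y_j\big)^2 .$$

It is nonnegative and vanishes on $\mathcal G:=\{e^{i\theta}z:\theta\in\mathbb R\}$. Gradient descent with step sizes $\alpha_k>0$ is the iteration

$$x_{k+1}=x_k-\alpha_k\nabla f(x_k),\qquad k\in\mathbb N.\tag{2.1}$$

### 2.2 Related work

The analysis of $f$ by regions, with $z$ as a direction of negative curvature, goes back to Sun, Qu and Wright [2018]. McRae [2026, Theorem 1] works instead with an inequality valid at second-order critical points. He obtains a benign landscape under a weaker hypothesis than the tensor condition. The simplification claimed here concerns the convergence theorem, and the landscape theorem is a by-product of our proof.

The usual passage from a benign landscape to convergence uses center-stable manifolds [Lee et al., 2016; Josz, 2023] or their nonautonomous analogues [Muşat and Boumal, 2026]. These results fix the step sizes before the null set of bad initial points. In particular, Corollary 1 of Josz [2023] is stated for a constant step size. The theorem of Fougereux et al. asserts that a single null set serves for all sufficiently small nonsummable step sizes, and we prove it in that form. Table 1 compares the arguments.

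| Work | Landscape | Saddle avoidance | Convergence of iterates |
|---|---|---|---|
| Fougereux et al. [2024] with Josz [2023] | three regions and a covering argument | center-stable manifold theorem | uniform Kurdyka–Łojasiewicz inequality |
| McRae [2026] | inequality at second-order critical points | refers to the literature | refers to the literature |
| This paper | (3.3) and (3.4) | (3.4) and Fubini | (3.3) and a telescoping sum |

*Table 1: Tools used for each part of the result.*

Several of our ingredients are borrowed.

- The matrix form of the hypothesis in Proposition 3.3 is the condition that Yonel and Yazici [2020] used to study spectral initialization.
- Inequality (3.4) is a cone condition, as in the theory of inertial manifolds [Mallet-Paret and Sell, 1988; Zelik, 2013].
- Comparing two trajectories offset along an unstable direction, to show that a trapped set is thin, is the coupling idea of Jin et al. [2017].
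- The last step combines the textbook error bound for Euler's method (compare Josz [2023, Proposition 4]) with the classical use of a gradient inequality, due to Polyak [1963] and Łojasiewicz (see Absil et al. [2005]).

Our contribution is that one fixed cone works on a convex set containing every nonoptimal critical point, while the gradient inequality holds on the entire complement.

## 3 Main results

Fix $c>0$ and consider the following tensors, viewed as 4-linear forms on $\mathbb R^{2n}$:

$$\mathsf T(u_1,u_2,u_3,u_4):=\frac1c\sum_{j=1}^m(a_j\cdot u_1)(a_j\cdot u_2)(a_j\cdot u_3)(a_j\cdot u_4),$$

$$\mathsf S(u_1,u_2,u_3,u_4):=(u_1\cdot u_2)(u_3\cdot u_4)+(u_1\cdot u_3)(u_2\cdot u_4)+(u_1\cdot u_4)(u_2\cdot u_3).$$

The operator norm of such a form is its supremum over unit vectors. Fougereux et al. take $c=m\sigma^4$, where $\sigma^2$ is the variance of a real coordinate of $a_j$, but the value of $c$ plays no role. The next two statements are their Theorems 3.1 and 3.2, with $1/15$ in place of an unspecified small constant.

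**Theorem 3.1.** *If $\|\mathsf T-\mathsf S\|_{\rm op}\le 1/15$, then every critical point of $f$ outside $\mathcal G$ is a strict saddle. In particular, the local minimizers of $f$ are exactly the points of $\mathcal G$.*

**Theorem 3.2.** *If $\|\mathsf T-\mathsf S\|_{\rm op}\le 1/15$, then almost every $x_0\in\mathbb C^n$ admits some $\bar\alpha>0$ with the following property. Whenever $\alpha_k\in(0,\bar\alpha]$ for all $k$ and $\sum_k\alpha_k=\infty$, the sequence (2.1) converges to a point of $\mathcal G$.*

The hypothesis $\|\mathsf T-\mathsf S\|_{\rm op}\le1/15$ is in force from now on. Section 3.1 rewrites it in terms of matrices. Section 3.2 states the two inequalities and deduces Theorem 3.1, and Section 3.3 deduces Theorem 3.2. All propositions are proved in the appendix.

### 3.1 Equivalent formulation of the problem

We work with $F:=f/(16c)$, which only rescales the step sizes. Write $X:=xx^*-zz^*$, and for Hermitian $Y$ let

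$$\mathcal E(Y):=\frac1{4c}\sum_{j=1}^m(a_j^*Ya_j)\,a_ja_j^*-Y-(\operatorname{tr}Y)I .$$

**Proposition 3.3.** *We have $\|\mathcal E(Y)\|_{\rm op}\le\frac1{15}\|Y\|_*$ for all Hermitian $Y$. Moreover, for all $x$,*

$$\tfrac14\|X\|_*\le\sqrt{F(x)}\le\|X\|_* .\tag{3.1}$$

Thus $F$ has compact sublevel sets, and its zero set is $\mathcal G$.

The easy case $z=0$ is treated in Appendix A.4. Otherwise, dividing $x$ and $z$ by $\|z\|$ again only rescales the step sizes, so we assume $\|z\|=1$. Set

$$P:=zz^*,\qquad s:=\|x\|^2,\qquad p:=\|Px\|^2 .$$

Since $\nabla f(x)=4\sum_j(a_j^*Xa_j)a_ja_j^*x$, we have $\nabla F(x)=\big(X+(\operatorname{tr}X)I+\mathcal E(X)\big)x$, that is,

$$\nabla F(x)=(2s-1)x-Px+\mathcal E(X)x.\tag{3.2}$$

### 3.2 Landscape results

Consider the compact convex set

$$K:=\big\{x\in\mathbb C^n:\ \|x\|^2\le\tfrac34,\ \ \|Px\|\le\tfrac14\big\},$$

which is disjoint from $\mathcal G$. Outside $K$, the error term in (3.2) is too small to cancel the other terms.

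**Proposition 3.4.** *Let $\kappa:=1/840$. For all $x\notin K$,*

$$\|\nabla F(x)\|\ge\kappa\sqrt{F(x)}.\tag{3.3}$$

Inside $K$ we use the reflection $J:=2P-I$. The quadratic form $u\cdot Ju=\|Pu\|^2-\|u-Pu\|^2$ is nonnegative on the cone of vectors within $45^\circ$ of the plane $\mathbb Cz$.

**Proposition 3.5.** *For all $x\in K$ and all $u$ with $u\cdot Ju\ge0$,*

$$Ju\cdot H_F(x)u\le-\tfrac1{30}\|u\|^2.\tag{3.4}$$

*Proof of Theorem 3.1.* A critical point outside $K$ is a zero of $F$ by (3.3), so it lies in $\mathcal G$. A critical point in $K$ is a strict saddle, by (3.4) with $u=z=Jz$. ∎

### 3.3 Convergence of gradient descent

Let $\varphi_t$ be the flow of $x'=-\nabla F(x)$. Since $F$ is nonincreasing along trajectories and has compact sublevel sets, every trajectory is bounded and defined for all $t\ge0$.

By (3.3), a trajectory along which $F$ does not tend to zero is eventually trapped in $K$. By (3.4), this is exceptional.

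**Proposition 3.6.** *For almost every $x_0$, we have $F(\varphi_t(x_0))\to0$ as $t\to\infty$.*

This null set does not involve any step sizes. For the remaining initial points, small steps follow the flow until $F$ drops below $\min_KF$, and (3.3) applies from then on.

**Proposition 3.7.** *If $F(\varphi_t(x_0))\to0$, then there is $\bar\alpha>0$ such that gradient descent on $F$ from $x_0$ converges to a point of $\mathcal G$ for all step sizes $\alpha_k\in(0,\bar\alpha]$ with $\sum_k\alpha_k=\infty$.*

Propositions 3.6 and 3.7 together give Theorem 3.2.

## 4 Conclusion and discussion

The gradient inequality (3.3) and the cone inequality (3.4) yield both the benign landscape and the convergence of gradient descent. The proof also shows that the loss eventually decays exponentially in $\alpha_0+\dots+\alpha_k$, by (A.2). We have not optimized the constants.

Two limitations of the original theorem remain. There is no bound on the time spent in $K$. Also, for Gaussian vectors the tensor condition requires $m$ of order at least $n^2$, as one sees by evaluating $\mathsf T$ at $a_1/\|a_1\|$ (compare McRae [2026, Section 1.1]). It would be interesting to find a comparable cone argument when $m$ is of order $n\log n$.

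## A Appendix

### A.1 Proof of the equivalent formulation

#### A.1.1 Proof of Proposition 3.3

Let $u,v$ be unit vectors, and sum over the four pairs $(u',v')\in\{u,iu\}\times\{v,iv\}$. The identity $|a^*u|^2=(a\cdot u)^2+(a\cdot iu)^2$ gives

$$\frac14\sum\mathsf T(u',u',v',v')=\frac1{4c}\sum_j|a_j^*u|^2|a_j^*v|^2,\qquad \frac14\sum\mathsf S(u',u',v',v')=1+|u^*v|^2 .$$

The difference of these two quantities is $u^*\mathcal E(vv^*)u$, which is therefore at most $1/15$ in absolute value. Since $\mathcal E(vv^*)$ is Hermitian, $\|\mathcal E(vv^*)\|_{\rm op}\le1/15$. The first claim follows by diagonalizing $Y$.

Next,

$$4F(x)=\frac1{4c}\sum_j(a_j^*Xa_j)^2=\|X\|_{\rm F}^2+(\operatorname{tr}X)^2+\operatorname{tr}\big(X\mathcal E(X)\big).$$

As $X$ has rank at most two, the sum of the first two terms lies between $\frac12\|X\|_*^2$ and $2\|X\|_*^2$. The third term is at most $\frac1{15}\|X\|_*^2$ in absolute value. This gives (3.1). ∎

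### A.2 Proofs of the landscape results

#### A.2.1 Proof of Proposition 3.4

The matrix $X$ has at most one positive and one negative eigenvalue, so

$$\|X\|_*^2=2\|X\|_{\rm F}^2-(\operatorname{tr}X)^2=2(s^2-2p+1)-(s-1)^2=(s+1)^2-4p .$$

Let $g:=(2s-1)x-Px$ be the main term of (3.2), and let $\rho:=\|X\|_*\|x\|$. Then

$$\begin{aligned}\|g\|^2&=4(s-1)^2\,p+(2s-1)^2(s-p),\\ \rho^2&=\phantom{4}(s-1)^2\,p+(s+1)^2(s-p),\end{aligned}$$

where $0\le p\le s$. For $x\notin K$ there are two cases.

- If $s>3/4$, then $2s-1\ge(s+1)/4$. Comparing term by term gives $\|g\|\ge\rho/4$.
- If $s\le3/4$, then $\sqrt p>1/4$. Hence $\|g\|\ge2(1-s)\sqrt p\ge1/8$, while $\rho\le(s+1)\sqrt s\le7/4$.

In both cases $\|g\|\ge\rho/14$ and $\|x\|\ge1/4$. By (3.2) and Proposition 3.3,

$$\|\nabla F(x)\|\ge\frac\rho{14}-\frac\rho{15}\ge\frac{\|X\|_*}{840}\ge\kappa\sqrt{F(x)}.\qquad∎$$

#### A.2.2 Proof of Proposition 3.5

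Differentiate (3.2) in the direction $u$ and substitute $P=(I+J)/2$:

$$H_F(x)u=\big(2s-\tfrac32\big)u-\tfrac12Ju+4(x\cdot u)x+w,\qquad w:=\mathcal E(X)u+\mathcal E(xu^*+ux^*)x .$$

Take the inner product with $Ju$, whose norm is $\|u\|$, and consider the four terms in turn.

- The first is nonpositive, because $s\le3/4$ and $u\cdot Ju\ge0$.
- The second equals $-\frac12\|u\|^2$.
- The third is $4(x\cdot u)(Jx\cdot u)=4(Px\cdot u)^2-4\big((x-Px)\cdot u\big)^2\le\frac14\|u\|^2$.
- The fourth is at most $\frac{13}{60}\|u\|^2$, since Proposition 3.3 gives $\|w\|\le\frac1{15}\big((s+1)+2s\big)\|u\|$.

Finally, $-\frac12+\frac14+\frac{13}{60}=-\frac1{30}$. ∎

### A.3 Proof of global convergence

#### A.3.1 Proof of Proposition 3.6

We first show that the closed set $W:=\{x:\varphi_t(x)\in K\text{ for all }t\ge0\}$ is null. Suppose that $x,\tilde x\in W$ differ by a nonzero real multiple of $z$. Put

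$$u(t):=\varphi_t(\tilde x)-\varphi_t(x),\qquad h(t):=u(t)\cdot Ju(t),$$

so that $h(0)>0$. By convexity, the segment from $\varphi_t(x)$ to $\varphi_t(\tilde x)$ lies in $K$. As long as $h>0$, (3.4) therefore gives

$$h'=-2\int_0^1Ju\cdot H_F\big(\varphi_t(x)+\theta u\big)u\,d\theta\ \ge\ \frac{\|u\|^2}{15}\ \ge\ \frac h{15}.$$

So $h$ stays positive and tends to infinity, which contradicts the boundedness of $K$. Thus $W$ meets each line parallel to $z$ at most once, and it is null by Fubini's theorem.

Now suppose that $F(\varphi_t(x_0))$ decreases to a limit $\ell>0$. The function $t\mapsto\|\nabla F(\varphi_t(x_0))\|^2$ has integral $F(x_0)-\ell$ over $[0,\infty)$. It is Lipschitz because the trajectory is bounded, so it tends to zero. Once it stays below $\kappa^2\ell$, the trajectory stays in $K$ by (3.3). Hence

$$x_0\in\bigcup_{N\in\mathbb N}\varphi_N^{-1}(W).$$

This union is null, since each flow map $\varphi_N$ is a diffeomorphism onto an open set. ∎

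#### A.3.2 Proof of Proposition 3.7

*Descent.* Take a closed ball containing all points within distance $1$ of the compact set $D:=\{F\le F(x_0)\}$. Let $L\ge1$ bound $\|\nabla F\|$ and $\|H_F\|_{\rm op}$ on this ball, and require $\bar\alpha\le1/L$. If $x_k\in D$, then the next step has length at most $1$, and Taylor's formula gives

$$F(x_{k+1})\le F(x_k)-\frac{\alpha_k}2\|\nabla F(x_k)\|^2.\tag{A.1}$$

By induction, $x_k\in D$ and (A.1) holds for all $k$.

*Following the flow.* Let $t_k:=\alpha_0+\dots+\alpha_{k-1}$ and $d_k:=\|x_k-\varphi_{t_k}(x_0)\|$. The trajectory stays in $D$, so its second derivative has norm at most $L^2$. Therefore

$$d_{k+1}\le(1+L\alpha_k)d_k+L^2\alpha_k^2 .$$

It follows that $d_{k+1}+L\bar\alpha\le(1+L\alpha_k)(d_k+L\bar\alpha)$. Since $d_0=0$, we get $d_k\le L\bar\alpha e^{Lt_k}$.

Let $\varepsilon:=\min_KF>0$. Choose $\tau\ge0$ with $F(\varphi_\tau(x_0))<\varepsilon/2$, and require also that $L^2\bar\alpha e^{L(\tau+1)}\le\varepsilon/2$. Neither requirement on $\bar\alpha$ involves the step sizes. Since $\alpha_k\le1$ and $t_k\to\infty$, some $t_N$ lies in $[\tau,\tau+1]$, and then

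$$F(x_N)\le F(\varphi_{t_N}(x_0))+Ld_N<\varepsilon .$$

By (A.1), $x_k\notin K$ for all $k\ge N$.

*Convergence.* Put $r_k:=\sqrt{F(x_k)}$. If some $r_k$ vanishes, the sequence stops at a point of $\mathcal G$. Otherwise, for $k\ge N$, (A.1) and (3.3) give

$$r_k-r_{k+1}\ \ge\ \frac{r_k^2-r_{k+1}^2}{2r_k}\ \ge\ \frac\kappa4\|x_{k+1}-x_k\|\ \ge\ \frac{\kappa^2}4\alpha_kr_k.\tag{A.2}$$

Summing shows that $\sum_k\|x_{k+1}-x_k\|<\infty$, so $(x_k)$ converges. The outer inequality gives $r_k\le r_Ne^{-\kappa^2(t_k-t_N)/4}\to0$, so the limit lies in $\mathcal G$. ∎

### A.4 The case $z=0$

Here $F$ is homogeneous of degree four, so (3.1) gives $x\cdot\nabla F(x)=4F(x)\ge\|x\|^4/4$. Hence $\|\nabla F(x)\|\ge\|x\|^3/4$ and the origin is the only critical point. This proves Theorem 3.1.

The proof of (A.1) used only the compactness of the sublevel sets. It therefore applies to every $x_0$ with $\bar\alpha=1/L$, and it yields $\sum_k\alpha_k\|x_k\|^6<\infty$. Since $\sum_k\alpha_k=\infty$, a subsequence of $(x_k)$ tends to $0$. Then $F(x_k)\to0$ by monotonicity, and $x_k\to0$ by (3.1). This proves Theorem 3.2. ∎
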